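# Trading Paths for Flow Value: Maximum k–Splittable s,t–Flows in Undirected Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $OPT_k$ be the largest value of an $s,t$–flow that uses at most $k$ paths. On general graphs there is no approximation scheme for $OPT_k$ unless P = NP. We ask how many paths a polynomial time algorithm needs in order to send $(1-\epsilon)OPT_k$ units of flow when $k$ is part of the input. The known algorithm for uniform flows gets by with $k/\epsilon$ paths. For undirected graphs, and assuming P ≠ NP, we show that the answer is $\Theta(k/(\epsilon\ln(1/\epsilon)))$, and we determine the leading constant as $\epsilon\to0$ up to a factor of two.

(i) In undirected graphs, $(2+o(1))\,k/(\epsilon\ln(1/\epsilon))$ paths suffice. They carry only two different flow values and can be found in time polynomial in the input size and $1/\epsilon$.

(ii) For small fixed $\epsilon$, it is NP–hard to reach this value with $(1-o(1))\,k/(\epsilon\ln(1/\epsilon))$ paths, in undirected as well as in directed graphs. In particular, unless P = NP, there is no constant $c$ for which $ck$ paths admit an approximation scheme.

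## 1 Introduction

A flow is often put into practice path by path. Each path may need a vehicle, a tunnel in a communication network, or an entry in a forwarding table, so the operator of a network prefers flows on few paths. The limit on their number is seldom rigid, however. If the best flow on $k$ paths is too hard to find, one may be willing to pay for more paths, provided that almost no throughput is lost. This paper determines the rate of exchange between these two resources.

**Problem Description.** A *network* consists of a graph $G=(V,E)$ with $m$ edges, capacities $u:E\to\mathbb Q_{\ge0}$, and two distinct nodes $s,t$. Graphs are undirected unless stated otherwise and may have parallel edges. A *$k$–splittable flow* consists of at most $k$ simple $s,t$–paths $P_i$, not necessarily distinct, with flow values $x_i\ge0$ such that $\sum_{i:\,e\in P_i}x_i\le u_e$ for all $e\in E$. Its value is $\sum_i x_i$. The maximum $k$–splittable flow problem (MkSF) asks for the largest such value, denoted by $OPT_k$.

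We study the following relaxation. Given a network, a number $k$, and $\epsilon>0$, find a flow of value at least $(1-\epsilon)OPT_k$ on at most $ck$ paths, where $c=c(\epsilon)$ should be as small as possible. By scaling, it is equivalent to ask for the full value $OPT_k$ with capacities enlarged by the factor $1/(1-\epsilon)$. Unless stated otherwise, $o(1)$ denotes a term that depends only on $\epsilon$ and tends to zero with $\epsilon$.

**Results from the Literature.** The problem MkSF is due to Baier, Köhler, and Skutella [1]. They prove that it is NP–hard, solve the *uniform* case, in which all paths carry the same value, and derive a $\frac12$–approximation. Their algorithm for uniform flows also yields $c(\epsilon)\le1/\epsilon$ in directed and undirected graphs. Indeed, cutting the paths of an optimal solution into pieces of size $\epsilon\,OPT_k/k$ loses less than one piece per path. We are not aware of a published bound of smaller order.

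Koch and Spenke [6] show that, for every constant $k\ge2$, a ratio better than $5/6$ is NP–hard to achieve. This bound concerns algorithms that use no additional paths. Koch, Skutella, and Spenke [5] separate the choice of the flow values (*packing*) from the choice of the paths (*routing*). They prove that constantly many different flow values suffice for a $(1-\epsilon)$–approximate solution. On graphs of bounded treewidth they solve the routing step and obtain an approximation scheme.

Hartman et al. [4] consider the related task of decomposing a given flow. They cover all but an $\epsilon$–fraction of it with $O(1/\epsilon^2)$ times the number of paths in a smallest complete decomposition. Nakibly, Cohen, and Katzir [8] study how to route a given demand while keeping the overhead caused by multiple paths small.

Several of our tools have a history. Rounding flows to multiples of a common unit is standard for unsplittable flows, see Kolliopoulos and Stein [7] and Skutella [10]. Encoding an assignment by a path through a series of parallel branches goes back to Even, Itai, and Shamir [3]. Shepherd and Vetta [9] use edges of small capacity to restrict the routes of large demands in hardness proofs for single–sink problems. Our reduction starts from a theorem of Brandts, Wrochna, and Živný [2] on promise satisfiability.

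**Our Contribution.** Assuming P ≠ NP, we show that the best factor achievable in polynomial time on undirected graphs satisfies
$$\frac{1-o(1)}{\epsilon\ln(1/\epsilon)}\;\le\;c(\epsilon)\;\le\;\frac{2+o(1)}{\epsilon\ln(1/\epsilon)}\;.$$
Equivalently, for large constant $c$, the best approximation ratio achievable with $ck$ paths is $1-\Theta(1/(c\ln c))$. Uniform flows cannot attain this bound, but flows with two different path values do.

As in [5], we treat packing before routing. Section 2 explains the logarithm. The relevant quantity is the number of edges of capacity $\theta$ that can be filled by the paths of value less than $\theta$. For some $\theta$ in a range of ratio about $1/\epsilon$, this number is at most about $k/\ln(1/\epsilon)$. We also give a pattern of flow values for which this estimate is asymptotically tight.

Section 3 contains the algorithm. It rounds the flow on the large paths to a coarse unit and repairs the rounding errors with a few paths of a finer unit. The repair only costs a fraction of the flow on the small paths.

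Section 4 contains the lower bound. We construct networks in which, for a no–instance of an NP–hard problem, a *single* path of large value already causes a constant fraction of the flow to be lost. Such a path is forced to run back and forth across an almost tight cut. The flow values of a good solution to a yes–instance are known in advance, so the difficulty lies entirely in the routing. The same construction shows that, for integer capacities at most a constant $U$, the trivial factor $U$ is optimal for routing a given demand on the fewest paths, unless P = NP.

The lower bound also holds for directed graphs, but the algorithm does not carry over. For directed graphs a gap of order $\ln(1/\epsilon)$ therefore remains. We do not improve the approximation ratio for algorithms that use only $k$ paths.

## 2 The Packing Stage

For flow values $x_1,\dots,x_k\ge0$ and a threshold $\theta>0$, let
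$$Y(\theta):=\sum_{i:\,x_i<\theta}x_i\;.$$
The loss of our algorithm will be proportional to $Y(\theta)/\theta$. The first lemma gives a short list of thresholds, independent of the flow values, for one of which this ratio is small.

**Lemma 1.** *Let $K,J$ be positive integers, $\theta_0>0$, and $\theta_j:=\theta_0(1+1/K)^j$. For all $x_1,\dots,x_k\ge0$ there is an index $j\in\{0,\dots,J-1\}$ with $Y(\theta_j)/\theta_j\le k(K+1)/J$.*

*Proof.* For fixed $i$, the numbers $x_i/\theta_j$ with $\theta_j>x_i$ are less than one and decrease geometrically. Their sum is at most $\sum_{h\ge0}(1+1/K)^{-h}=K+1$. Summing over $i$ gives $\sum_{j=0}^{J-1}Y(\theta_j)/\theta_j\le k(K+1)$. □

For the lower bound we need flow values for which every threshold is bad. A *pattern* is a finite set $A$ of positive integer sizes, with $1\in A$ and $|A|\ge2$, together with a positive integer multiplicity $q_i$ for each $i\in A$. We think of it as containing $q_i$ items of size $i$. The pattern is *perfect* if, for every $j\in A\setminus\{1\}$, the items of size less than $j$ can be partitioned into bins of total size exactly $j$ each. The number of these bins is
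$$r_j=\frac1j\sum_{i\in A,\ i<j}i\,q_i\;.\tag{1}$$

**Lemma 2.** *Let $U\ge2$ be an integer and $Q:=U!$. The pattern with $A=\{1,\dots,U\}$ and $q_i=Q/i$ is perfect, and $r_j=Q(1-1/j)$.*

*Proof.* Fix $j\in\{2,\dots,U\}$. Regard a permutation of $j$ elements as a bin whose items are its cycles, the size of a cycle being its length. Each such bin has total size $j$. Together, the $j!$ permutations contain
$$\binom ji\,(i-1)!\,(j-i)!=\frac{j!}{i}$$
cycles of length $i$. Discard the permutations that consist of a single cycle and take $Q/j!$ copies of each of the others. These bins contain exactly $Q/i$ items of each size $i<j$. The formula for $r_j$ follows from (1). □

## 3 The Routing Stage in Undirected Graphs

In this section we prove the upper bound.

**Theorem 1.** *Given an undirected network, a number $k$, and a rational $\epsilon\in(0,\frac12]$, one can compute in time polynomial in the input size and $1/\epsilon$ a flow of value at least $(1-\epsilon)OPT_k$ on at most*
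$$(2+o(1))\,\frac{k}{\epsilon\ln(1/\epsilon)}$$
*paths. The paths carry at most two different flow values.*

### 3.1 Preliminaries on Edge Flows

Fix an arbitrary orientation of the edges. An *edge flow* is a vector $F\in\mathbb R^E$ that satisfies flow conservation at all nodes except $s$ and $t$, and whose net outflow $\operatorname{val}(F)$ at $s$ is nonnegative. A negative entry stands for flow against the orientation. A vector is *$\delta$–integral* if all its entries are multiples of $\delta$. We use three standard consequences of the integrality of flows. The objects in question can be computed efficiently.

(F1) For an edge flow $F$ and $\delta>0$, one can round every entry up or down to a nearest multiple of $\delta$, leaving multiples of $\delta$ unchanged, such that the result is an edge flow of value $\delta\lfloor\operatorname{val}(F)/\delta\rfloor$.

(F2) If $\gamma$–integral capacities admit an edge flow of value $z$, they admit a $\gamma$–integral edge flow of value $\gamma\lceil z/\gamma\rceil$.

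(F3) A $\delta$–integral edge flow $F$ yields $\operatorname{val}(F)/\delta$ simple $s,t$–paths, at most $|F_e|/\delta$ of which use edge $e$.

### 3.2 The Algorithm

In the next lemma, $F$ stands for the flow on the large paths of an optimal solution and $H$ for the flow on the small paths. The point is that no part of the value of $F$ is lost, although $F$ is rounded coarsely.

**Lemma 3.** *Let $\gamma,\delta,\theta>0$ with $\eta:=2\delta/\theta\le1$, and let $\delta$ and all capacities be multiples of $\gamma$. Let $F,H$ be edge flows such that*
$$|F_e|+|H_e|\le u_e\ \text{ for all }e\in E,\qquad F_e=0\ \text{ whenever }u_e<\theta\;.\tag{2}$$
*Then one can compute a feasible flow of value at least $\operatorname{val}(F)+(1-\eta)\operatorname{val}(H)$ that consists of*

*(i) at most $\operatorname{val}(F)/\delta$ paths of value $\delta$, and*

*(ii) at most $1+\bigl(\eta\operatorname{val}(F)+\delta+\operatorname{val}(H)\bigr)/\gamma$ paths of value $\gamma$.*

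*The running time is polynomial in the input size and the number of paths.*

*Proof.* Apply (F1) to $(1-\eta)F$ and call the resulting $\delta$–integral flow $\bar F$. Put
$$R:=F-\bar F+(1-\eta)H\;.$$
Then $0\le\operatorname{val}(R)\le\eta\operatorname{val}(F)+\delta+\operatorname{val}(H)$. We claim that $|\bar F_e|+|R_e|\le u_e$ for every edge $e$.

The numbers $F_e$ and $\bar F_e$ do not have opposite signs. If $|\bar F_e|\le|F_e|$, then $|\bar F_e|+|F_e-\bar F_e|=|F_e|$ and the claim follows from (2). Otherwise $F_e\ne0$, and hence $u_e\ge\theta$. Using $|\bar F_e|\le(1-\eta)|F_e|+\delta$, we get
$$\begin{aligned}
|\bar F_e|+|R_e|&\le2|\bar F_e|-|F_e|+(1-\eta)|H_e|\\
&\le(1-2\eta)|F_e|+2\delta+(1-\eta)|H_e|\\
&\le(1-\eta)u_e+\eta\theta\;\le\;u_e\;.
\end{aligned}$$
This proves the claim.

The leftover capacities $u_e-|\bar F_e|$ are thus nonnegative, $\gamma$–integral, and admit the flow $R$. By (F2) they admit a $\gamma$–integral flow $\bar R$ of value $\gamma\lceil\operatorname{val}(R)/\gamma\rceil$. Apply (F3) to $\bar F$ with unit $\delta$ and to $\bar R$ with unit $\gamma$. The resulting paths respect the capacities and satisfy (i) and (ii). Their total value is at least $\operatorname{val}(\bar F)+\operatorname{val}(R)=\operatorname{val}(F)+(1-\eta)\operatorname{val}(H)$. □

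Where $\bar F$ exceeds $F$, the flow $R$ sends the excess back along the same edge. This is the step that requires an undirected graph.

*Proof of Theorem 1.* We may assume that $OPT_k>0$ and that $k\le m$, since a maximum flow needs at most $m$ paths. We may also assume that $\epsilon$ is below a suitable absolute constant, since otherwise we can replace it by that constant.

*Parameters.* Let $L:=\ln(1/\epsilon)$ and $K:=\lceil L\rceil$, and put
$$\gamma:=\epsilon/K,\qquad\theta_j:=\epsilon K^4(1+1/K)^j\quad(j\ge0)\;.$$
Let $J$ be the number of indices $j$ with $\theta_j\le K^{-3}$, and let $\Lambda:=J/(K+1)$. Since $1/(K+1)\le\ln(1+1/K)\le1/K$, we have
$$K(L-7\ln K)\;\le\;J\;\le\;1+(K+1)(L-7\ln K)\;.$$
Hence $(1-o(1))L\le\Lambda\le L$. Let $\delta$ be the largest multiple of $\gamma$ that is at most $(1-1/K)\,\epsilon\Lambda/2$. Then
$$\delta=(1-o(1))\,\frac{\epsilon L}2,\qquad\delta\le K^{-3},\qquad\frac{2\delta}{\theta_j}\le K^{-3}\ \text{ for all }j\;.\tag{3}$$

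*Candidates.* The value $OPT_1$ is the capacity of a widest path, and $OPT_1\le OPT_k\le k\,OPT_1$. We try all numbers $Z=OPT_1(1+1/K)^h\le k\,OPT_1$ with integer $h\ge0$, combined with all $\theta\in\{\theta_0,\dots,\theta_{J-1}\}$.

For each pair $(Z,\theta)$ we multiply the capacities by $k/Z$ and then round them down to multiples of $\gamma$. With $\eta:=2\delta/\theta$ we solve
$$\begin{aligned}
\max\ &\operatorname{val}(F)+(1-\eta)\operatorname{val}(H)\\
\text{s.t. }&F,H\text{ are edge flows satisfying (2)},\\
&\operatorname{val}(F)\le(1+1/K)k,\qquad\operatorname{val}(H)\le k/K^3\;.
\end{aligned}$$
This is a linear program once the absolute values are replaced by auxiliary variables. We apply Lemma 3 to an optimal solution and undo the scaling. The output is the best flow found over all pairs.

*Number of paths.* For every pair, Lemma 3 and (3) bound the number of paths by
$$\frac{(1+1/K)k}{\delta}+1+\frac{4k}{K^3\gamma}\;=\;(2+o(1))\frac k{\epsilon L}+1+\frac{4k}{\epsilon K^2}\;=\;(2+o(1))\frac k{\epsilon L}\;.$$
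There are polynomially many pairs, so the running time is as claimed.

*Value.* Consider a candidate $Z$ with $Z\le OPT_k\le(1+1/K)Z$. Let $OPT$ denote the optimum after scaling and before rounding, so that $k\le OPT\le(1+1/K)k$. Round the path values of an optimal solution down to multiples of $\gamma$. The resulting values $x_1,\dots,x_k$ are feasible for the rounded capacities, and their sum is at least $OPT-\gamma k$.

By Lemma 1, one of the thresholds $\theta$ satisfies $Y(\theta)/\theta\le k/\Lambda$. Let $F$ be the edge flow given by the paths with $x_i\ge\theta$, and $H$ the one given by the other paths. Then (2) holds, $\operatorname{val}(F)\le OPT$, and $\operatorname{val}(H)=Y(\theta)\le k\theta\le k/K^3$. So $(F,H)$ is feasible for the linear program. Its objective value is
$$\sum_ix_i-\eta\,Y(\theta)\;\ge\;OPT-\gamma k-\frac{2\delta k}\Lambda\;\ge\;OPT-\epsilon k\;\ge\;(1-\epsilon)OPT\;.$$
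By Lemma 3, the flow computed for this pair has at least this value. □

The second flow value is necessary. Let $\epsilon\le\frac15$ and $k>1/\epsilon$, and take $k$ parallel edges of capacities $1,\dots,k$. Consider a $(1-\epsilon)$–approximate flow in which all paths have value $y$.

If $y>k/2$, the edges of capacity at most $k/2$ are unused and more than a fifth of $OPT_k$ is lost. So $y\le k/2$. If also $y\ge8$, then at most $(y/4+1)(k/y+1)\le9k/16$ of the capacities have a remainder below $y/4$ modulo $y$. The loss then exceeds $ky/10$, while at most $\epsilon k^2$ is allowed. In any case $y\le10\epsilon k$, and the flow uses at least $k/(25\epsilon)$ paths.

## 4 Hardness of the Routing Stage

We now show that Theorem 1 is best possible up to a factor of $2+o(1)$.

**Theorem 2.** *Assume P ≠ NP. For every $\alpha\in(0,1)$ and every sufficiently small fixed $\epsilon>0$, no polynomial time algorithm computes, given a network and a number $k$, a flow of value at least $(1-\epsilon)OPT_k$ on at most*
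$$(1-\alpha)\,\frac k{\epsilon\ln(1/\epsilon)}$$
*paths. This holds for undirected and for directed graphs, even if the capacities are integers bounded by a constant depending only on $\alpha$ and $\epsilon$.*

Theorem 2 will follow from Lemma 2 and a reduction that works for every perfect pattern.

**Theorem 3.** *Fix a perfect pattern with largest size $U$, an integer $\tau$ with $1\le\tau<U$, and a rational $\beta>0$. Put*
$$w:=\sum_{i\in A}i\,q_i\qquad\text{and}\qquad\rho:=\min\{r_j\mid j\in A,\ j>\tau\}\;.$$
*An instance of 3SAT can be transformed in polynomial time into an undirected network with capacities in $A$ and an integer $N\ge3$ such that the following holds.*

*(i) If the instance is satisfiable, there is a flow of value at least $(w-\beta)N$ that consists of at most $Nq_i$ paths of value $i$ for each $i\in A$.*

*(ii) If it is not satisfiable, every flow that contains a path of value greater than $\tau$ has value at most $(w-\tau\rho+\beta)N$, regardless of its number of paths.*

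### 4.1 Preliminaries on Promise Satisfiability

A *$d$–formula* has variables $z_1,\dots,z_p$ with domain $\{1,\dots,d\}$ and $\ell\ge1$ clauses. Each clause is a disjunction of $d$ literals of the form "$z_h\ne a$". A literal may occur more than once in a clause, and we count occurrences. We call the formula

- *good* if some assignment violates at most two literals in every clause, and
- *bad* if every assignment violates all literals of some clause.

**Lemma 4 (Brandts, Wrochna, and Živný [2]).** *For every fixed $d\ge3$, it is NP–hard to distinguish good $d$–formulas from bad ones.*

This is a special case of [2, Theorem 1.2]. In the notation used there, $(1,g,k)$–SetSAT with set size $s$ and domain size $s+1$ is NP–hard whenever $g/k<s/(s+1)$. We take $s=d-1$, $k=d$, and $g=d-2$.

### 4.2 The Construction

Fix an integer $d\ge\max\{3,2w/\beta\}$. By Lemma 4 it suffices to start from a $d$–formula, and to establish (i) if it is good and (ii) if it is bad. Put
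$$\lambda:=2+d(p+\ell),\qquad M:=\lceil(\lambda U^2+\tau)/\beta\rceil,\qquad N:=dM\;.$$

The idea is as follows. A path that traverses a gadget of capacity $j$ chooses an assignment. For each violated literal, it zigzags through edges that are needed by paths of smaller value. It can leave the gadget at these edges, but only by entering a gadget of smaller capacity, where it faces the same formula again.

**Gadgets.** For $j\in A$, a *$j$–gadget* is a graph with a left and a right *terminal* in which all edges have capacity $j$. Its other nodes are called *inner* nodes, and $j$ is its *size*. A $1$–gadget is a path of two edges.

For $j>1$, a *snake* is a path on $2Mr_j$ nodes that are labeled
$$\text{left, right, right, left, left, right, right,}\dots$$
in this order. The $Mr_j$ edges that join a left node to a right node are its *rungs*.

A $j$–gadget with $j>1$ has inner nodes $v_0,\dots,v_p$. Two *end edges* join the left terminal to $v_0$ and $v_p$ to the right terminal. For each variable $z_h$ and each value $a$ there is a path from $v_{h-1}$ to $v_h$, called the *branch* $(h,a)$. It contains one new snake for each occurrence of the literal $z_h\ne a$ in the formula. Single edges connect $v_{h-1}$, these snakes, and $v_h$ in series. If the literal does not occur, the branch is a single edge. Exactly $\lambda$ edges of the gadget do not belong to snakes.

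For each clause, the $d$ snakes of its literals form a *ladder* of the gadget. A ladder has $Nr_j$ rungs. The simple paths between the terminals of the gadget correspond to assignments, where using branch $(h,a)$ means $z_h=a$. Such a path contains exactly the snakes of the literals that its assignment violates.

**Recursion.** We start with $Nq_U$ copies of the $U$–gadget, each with left terminal $s$ and right terminal $t$. Whenever a $j$–gadget with $j>1$ has been created, we extend each of its ladders $\sigma$ as follows.

Take a partition of the items of size less than $j$ into $r_j$ bins of total size $j$. Assign a bin to every rung of $\sigma$ such that each bin is used $M$ times on each snake. For every $i\in A$ with $i<j$, create two nodes, the *left* and the *right $i$–hub* of $\sigma$. For every rung and every item in its bin, say of size $i$, create two new $i$–gadgets:

- a *left child* of $\sigma$, from the left $i$–hub to the left node of the rung, and
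- a *right child* of $\sigma$, from the right node of the rung to the right $i$–hub.

In both cases the node named first is the left terminal. The two children and the rung form a *lane* of size $i$. Every snake of $\sigma$ has $Mq_i$ lanes of size $i$, and the sizes of the lanes through one rung add up to $j$.

The *descendants* of a gadget are the children of its ladders and, recursively, their descendants. They all have smaller size than the gadget itself.

**Positions.** We give each node a position in $[0,1]$, starting with $0$ for $s$ and $1$ for $t$. Each gadget gets an open interval that lies between the positions of its terminals and contains the positions of all its inner nodes. The $U$–gadgets get pairwise disjoint subintervals of $(0,1)$. The ladders of a gadget get pairwise disjoint open subintervals of the interval of that gadget. Inner nodes that are not on snakes are placed anywhere in the interval of their gadget.

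Consider a ladder $\sigma$ of a $j$–gadget, and let $\mu$ be the midpoint of its interval. Let $i_1<\dots<i_b$ be the sizes in $A$ below $j$. Choose $0<a_0<a_1<\dots<a_b$ such that $[\mu-a_b,\mu+a_b]$ lies in the interval of $\sigma$.

- The left nodes of its snakes are placed at $\mu-a_0$ and the right nodes at $\mu+a_0$. We call $(\mu-a_0,\mu+a_0]$ the *core* of $\sigma$.
- The left and right $i_h$–hubs are placed at $\mu-a_h$ and $\mu+a_h$. We call $[\mu-a_h,\mu+a_h]$ the *$i_h$–span* of $\sigma$.
- The left children of size $i_h$ get pairwise disjoint subintervals of $(\mu-a_h,\mu-a_{h-1})$. The right children of size $i_h$ get pairwise disjoint subintervals of $(\mu+a_{h-1},\mu+a_h)$.

**Lemma 5.** *Distinct gadgets of the same size have disjoint intervals. For each $i$, the $i$–spans of distinct ladders are disjoint. Distinct ladders have disjoint cores.*

*Proof.* By construction, the intervals of two distinct gadgets intersect only if one is a descendant of the other. In that case their sizes differ.

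Let $\sigma\ne\sigma'$ be ladders that have $i$–hubs and whose intervals intersect. Then one of them, say $\sigma'$, belongs to a child $\Gamma$ of $\sigma$ or to a descendant of $\Gamma$. Since $\sigma'$ has $i$–hubs, the size of $\Gamma$ exceeds $i$. So the interval of $\Gamma$ is disjoint from the $i$–span of $\sigma$, and it contains the $i$–span of $\sigma'$.

The last statement follows because the core of a ladder lies in its $1$–span. □

**Links.** For each $i\in A\setminus\{U\}$, order the ladders that have $i$–hubs according to their $i$–spans. Join $s$ to the first left $i$–hub, each right $i$–hub to the next left $i$–hub, and the last right $i$–hub to $t$. Each of these connections consists of $Nq_i$ parallel edges of capacity $i$, called *$i$–links*.

This completes the network. Every gadget has polynomially many edges and children, and the depth of the recursion is at most the constant $|A|$. The network can therefore be built in polynomial time.

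### 4.3 The Analysis

**Lemma 6.** *If the formula is good, then statement (i) of Theorem 3 holds.*

*Proof.* Fix an assignment that violates at most two literals in every clause. In each gadget, call the corresponding path between the terminals *canonical*. In a $1$–gadget this is the whole gadget. In each ladder, choose $d-2$ snakes that are not on the canonical path of its gadget, and call their lanes *open*. A ladder with $i$–hubs has $(d-2)Mq_i$ open lanes of size $i$.

For each $i\in A$ we route $(d-2)Mq_i$ paths of value $i$. For $i=U$ we take the canonical paths of that many $U$–gadgets. For $i<U$, each path visits all $i$–hubs in the order of their positions. It takes an $i$–link of its own in each connection, and an open lane of size $i$ of its own in each ladder. Within a lane it follows the canonical path of the left child, the rung, and the canonical path of the right child.

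Each link and each canonical path is used at most once, by a path whose value equals the capacity of its edges. The only other edges used are the rungs of open lanes. These lie on no canonical path, and the values of the paths through such a rung add up to its capacity. So the flow is feasible. Its value is $(d-2)Mw=(1-2/d)\,wN\ge(w-\beta)N$. □

The next lemma shows that every ladder lies in an almost tight cut.

**Lemma 7.** *For every ladder $\sigma$ there is an $s,t$–cut of capacity at most $wN+\lambda U^2$ that contains all rungs of $\sigma$.*

*Proof.* Let $\sigma$ belong to a $j$–gadget, and let $\mu$ be the midpoint of its interval. Consider the cut between the nodes at positions less than $\mu$ and all other nodes. We distinguish three kinds of edges.

*Snake edges.* A snake edge that is not a rung joins two nodes at the same position. A rung is in the cut exactly if $\mu$ lies in the core of its ladder. By Lemma 5, the snake edges in the cut are precisely the rungs of $\sigma$. By (1), their total capacity is $jNr_j=N\sum_{i<j}iq_i$.

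*Other edges of gadgets whose interval contains $\mu$.* By Lemma 5 there is at most one such gadget of each size. These edges therefore have total capacity at most $\lambda U^2$.

*Links and edges of the remaining gadgets.* All inner nodes of a remaining gadget are on the same side of the cut, and their positions lie between those of the terminals. Such a gadget contributes one edge if the cut separates its terminals, and no edge otherwise. In this respect it behaves like a link.

Fix $i\in A$. The $i$–gadgets and $i$–links come in *bundles* of $Nq_i$ members. A bundle consists of the parallel links of one connection, or the left children of size $i$ of one ladder, or its right children of size $i$, or all $U$–gadgets. All members of a bundle have their ends at the same two positions $x<y$. The cut separates these ends exactly if $\mu\in(x,y]$.

The ranges $(x,y]$ of the bundles of size $i$, together with the cores of the ladders that have $i$–hubs, partition $(0,1]$. Hence at most one bundle of size $i$ is separated. If $i<j$, none is, because $\sigma$ has $i$–hubs and $\mu$ lies in its core. The edges of the third kind thus contribute at most $N\sum_{i\ge j}iq_i$.

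Adding the three bounds proves the lemma. □

**Lemma 8.** *Suppose that the formula is bad. Let $P$ be a simple $s,t$–path whose smallest edge capacity is $j>1$. Then $P$ contains all rungs of some ladder of a $j$–gadget.*

*Proof.* An edge of capacity $j$ is a $j$–link or belongs to a $j$–gadget. If $P$ contains a $j$–link, it passes through a $j$–hub. The edges at this hub are parallel links to a single neighbor and end edges of $j$–gadgets. Since $P$ is simple, it uses one of these end edges. In any case, $P$ contains an edge of some $j$–gadget $\Gamma$, and hence an inner node of $\Gamma$.

Every edge at an inner node of $\Gamma$ belongs to $\Gamma$ or to a child of one of its ladders. Edges of the second kind have capacity less than $j$, so $P$ avoids them. Neither $s$ nor $t$ is an inner node of $\Gamma$. It follows that $P$ contains a path in $\Gamma$ between the two terminals.

The assignment given by this path violates all literals of some clause. Thus $P$ contains all snakes of the corresponding ladder of $\Gamma$. □

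*Proof of Theorem 3.* Statement (i) is Lemma 6. For (ii), suppose that the formula is bad. Consider a flow of value $z$ in which some path $P$ has value $x>\tau$. The smallest capacity $j$ on $P$ exceeds $\tau$. By Lemma 8, $P$ contains all $Nr_j\ge N\rho$ rungs of some ladder.

Every path of the flow uses at least one edge of the cut that Lemma 7 provides for this ladder, and $P$ uses at least $N\rho$ of them. Summing the capacity constraints over the cut gives
$$z+(N\rho-1)\,x\;\le\;wN+\lambda U^2\;.$$
Since $x>\tau$ and $\lambda U^2+\tau\le\beta N$, we obtain $z\le(w-\tau\rho+\beta)N$. □

*Proof of Theorem 2.* Fix an integer $\tau>1/\alpha$, so that $\tau\ge2$. Let $\epsilon$ be so small that $U:=\lfloor(\tau-1)/\epsilon\rfloor$ exceeds $\tau$. Apply Theorem 3 to the pattern of Lemma 2 with $\beta:=Q/(3(\tau+1))$. Then
$$w=QU\qquad\text{and}\qquad\tau\rho=\frac{Q\tau^2}{\tau+1}=Q(\tau-1)+3\beta\;.$$
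With $H_U:=\sum_{i=1}^U1/i$, put
$$k:=N\sum_{i=1}^Uq_i=NQH_U\qquad\text{and}\qquad T:=\bigl(w-Q(\tau-1)-\beta\bigr)N\;.$$

If the 3SAT instance is satisfiable, then $OPT_k\ge(w-\beta)N$. Since $\epsilon w\le Q(\tau-1)$, this gives $(1-\epsilon)OPT_k\ge T$.

If it is not satisfiable, a flow with a path of value greater than $\tau$ has value at most $T-\beta N$. A flow of value at least $T$ therefore needs at least
$$\frac T\tau\;\ge\;\frac{NQ(U-\tau)}\tau\;=\;\frac{U-\tau}{\tau H_U}\,k\;=\;\Bigl(1-\frac1\tau-o(1)\Bigr)\frac k{\epsilon\ln(1/\epsilon)}$$
paths, where $\tau$ is fixed and $\epsilon\to0$. For small $\epsilon$ this exceeds $(1-\alpha)k/(\epsilon\ln(1/\epsilon))$. An algorithm as in the theorem would thus return a flow of value at least $T$ exactly if the instance is satisfiable.

For directed graphs, replace each edge $e=\{v,v'\}$ by two new nodes $e^-,e^+$ and the five arcs $(v,e^-)$, $(v',e^-)$, $(e^-,e^+)$, $(e^+,v)$, $(e^+,v')$, all of capacity $u_e$. This gives a bijection between the simple $s,t$–paths of the two networks that preserves feasibility of flows in both directions. □

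A pattern with only two sizes settles the problem of meeting a demand with as few paths as possible. If the capacities are integers at most $U$, a feasible integer demand $B$ can be routed on $B$ paths and needs at least $B/U$ paths. Any integral flow is therefore a $U$–approximation.

**Corollary 1.** *Assume P ≠ NP and fix an integer $U\ge2$. The problem of routing a given integer demand from $s$ to $t$ on the fewest paths has no polynomial time approximation algorithm with a constant ratio smaller than $U$. This holds even for undirected graphs with capacities in $\{1,U\}$.*

*Proof.* Take $A=\{1,U\}$, $q_1=U$, and $q_U=q$ for a large constant $q$. This pattern is perfect, with $r_U=1$ and $w=U(q+1)$. Apply Theorem 3 with $\tau=1$ and $\beta=\frac13$, and let $B:=\lfloor(w-\frac13)N\rfloor$. Since $N\ge3$, we have $B>(w-\frac23)N\ge UqN$.

In case (i), the demand $B$ can be routed on $(U+q)N$ paths. In case (ii), all paths of a flow of value $B$ have value at most one, so more than $UqN$ paths are needed. The ratio $Uq/(U+q)$ tends to $U$ as $q$ grows. □
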